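\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}

\title{Graph diameter, graph size, and minimum-time consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least number $\kappa$ of linear iterations, with one scalar per node and arbitrary time-varying real weights, that achieves exact average consensus on a connected undirected graph with $N$ nodes and diameter $D$. The definitive consensus conjecture asserted that $\kappa=D$, and Hendrickx, Jungers, Olshevsky and Vankeerberghen refuted it with a graph of diameter two. We determine, up to a subpolynomial factor, how large its error can be: every such graph has $\kappa\le D+6\sqrt N+9$, and some have $\kappa\ge D+N^{1/2-o(1)}$. We then show that the worst case grows in jumps with the size of the graph. Among graphs with diameter at most $D$ and at most $D^\beta$ nodes, the largest $\kappa$ is asymptotic to $D$ if $1\le\beta<2$ and to $3D/2$ if $2<\beta<3$, as $D\to\infty$. For fixed $\beta>3$ it is asymptotically at least $5D/3$ and at most $(2-2^{1-\lfloor\beta\rfloor})D$.
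\end{abstract}

\section{Introduction}

Averaging is a basic subroutine of distributed estimation, control and optimization. With constant weights, the usual linear iteration typically reaches the average only in the limit. Several methods reach it exactly after finitely many steps. Agents with an extra register can recover the average from the values they observe \cite{SH}. Agents that keep only their current state can instead apply a sequence of weights designed in advance \cite{Ko,Geo,Kib}, a problem which has also been studied under stochasticity and positivity constraints \cite{HSJ}.

This paper concerns the second setting, with no restriction on the signs or magnitudes of the weights. On a connected undirected graph of diameter $D$, the least number of steps lies between $D$ and $2D$. Georgopoulos \cite{Geo} conjectured that it always equals $D$. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} proved this for distance-regular graphs, but found a graph with ten nodes and diameter two that needs a third step. They named the least number of steps the \emph{consensus number} and asked how it relates to other graph invariants.

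We relate it to the diameter and the number of nodes $N$ together. The largest possible excess of the consensus number over the diameter turns out to be $N^{1/2-o(1)}$. Moreover, as $D\to\infty$, the largest consensus number among graphs with diameter at most $D$ and at most $D^\beta$ nodes behaves as follows.
\begin{center}
\begin{tabular}{c|c}
fixed exponent & largest consensus number, up to $o(D)$\\ \hline
$1\le\beta<2$ & $D$\\
$2<\beta<3$ & $3D/2$\\
$\beta>3$ & between $5D/3$ and $(2-2^{1-\lfloor\beta\rfloor})D$
\end{tabular}
\end{center}
The conjecture is therefore asymptotically true for $\beta<2$ and false by a constant factor for $\beta>2$. That factor stays the same until $\beta=3$, where it jumps again.

Section~\ref{sec:setting} states the problem and the earlier work on which we build. Section~\ref{sec:lower} constructs the graphs on which consensus is slow. Section~\ref{sec:upper} gives a protocol that works on every connected graph. Section~\ref{sec:worst} combines the two sets of bounds.

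\section{Problem setting and previous results}\label{sec:setting}

\subsection{Problem setting}

All graphs are finite, undirected and connected. We write $\delta(u,v)$ for the distance between two nodes and $D(\G)$ for the diameter. A set of nodes is \emph{$r$-dominating} if every node is within distance $r$ of it. The symbol $\log$ denotes the logarithm in base two.

The states evolve as $\mathbf{x}^{(\tau)}=A^{(\tau)}\mathbf{x}^{(\tau-1)}$. Each real matrix $A^{(\tau)}=[a^{(\tau)}_{uv}]$ must \emph{comply} with $\G$, meaning that $a^{(\tau)}_{uv}=0$ whenever $u$ and $v$ are distinct and not adjacent.

\begin{defn}[\cite{HJOV}]
The consensus number $\kappa(\G)$ of a graph on $N$ nodes is the least $t$ for which some compliant matrices satisfy
\begin{equation}\label{eq:prod}
A^{(t)}\cdots A^{(1)}=\frac1N\1\1^T .
\end{equation}
\end{defn}

A \emph{walk} of length $t$ is a sequence $v_0,\dots,v_t$ in which consecutive nodes are equal or adjacent. Its \emph{weight} is $\prod_{\tau=1}^t a^{(\tau)}_{v_\tau v_{\tau-1}}$. Equation \eqref{eq:prod} says that the walks of length $t$ from any given node to any given node have total weight $1/N$.

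\subsection{Previous results}

Gathering the sum at a central node and distributing it again shows that $\kappa(\G)$ is at most twice the radius, and hence at most $2D(\G)$ \cite{Ko,Geo}. The spectral bounds of \cite{Kib,HJOV} do better when a suitable compliant matrix has few distinct eigenvalues. In the other direction, the example of \cite{HJOV} has $\kappa(\G)-D(\G)=1$. We know of no published example with a larger difference.

Our proofs borrow from three other subjects.

The rank argument of Section~\ref{sec:rank}, and the use of a nonsingular disjointness-type matrix covered by few constant submatrices, are due to Razborov \cite{Raz}. G\'al \cite{Gal} applied them to decompositions of the all-ones matrix into rank-one terms, in order to bound the size of span programs.

The layouts of our two graphs are modelled on reductions showing that the diameter is hard to approximate within factors below $3/2$ \cite{RV} and $5/3$ \cite{BRSVW,Li}. Those reductions plant a pair of distant nodes. Our graphs have no such pair, and the delay comes from a rank obstruction. Proposition~\ref{prop:dom} adapts the sampling argument behind the diameter approximation of Cairo, Grossi and Rizzi \cite{CGR}.

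Finally, our protocol uses generic weights to serve many receivers at once, as in algebraic network coding \cite{KM} and in \cite{SH}. Balancing the radius of a dominating set against its size is a standard source of $\sqrt N$ terms in distributed algorithms \cite{KP}. Here this must be done with one scalar per node and without losing a constant factor in front of $D$.

\section{The diameter lower bound can be far from tight}\label{sec:lower}

We build graphs in which every short walk between certain nodes must cross a small set of \emph{ports}. A port holds one scalar at each time, so it contributes only a matrix of small rank to the product \eqref{eq:prod}. We first describe an obstruction to such decompositions, and then give two constructions.

\subsection{A rank obstruction}\label{sec:rank}

\begin{prop}[after \cite{Raz,Gal}]\label{prop:rank}
Suppose that a nonzero constant matrix is the sum of $M$ matrices of rank at most one. Let $W$ be a matrix of the same dimensions whose restriction to the support of each summand has rank at most two. Then $\operatorname{rank}W\le 2M$.
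\end{prop}
\begin{proof}
Multiply the sum entrywise by $W$. The total becomes a nonzero multiple of $W$. A summand $fg^T$ becomes $\operatorname{diag}(f)\,W\operatorname{diag}(g)$, whose rank is that of $W$ restricted to the support of $fg^T$.
\end{proof}

\begin{prop}\label{prop:H}
Let $\ell\ge1$ be an integer and $K=2^{\ell^2}$. There exist a nonsingular matrix $H$ with rows and columns indexed by a set $\Omega$ of size $K$, a set $\Lambda$ of at most $2^{32\ell}$ labels, and sets $B_\lambda,C_\lambda\subseteq\Omega$ for $\lambda\in\Lambda$, such that
\begin{enumerate}[(a)]
\item for all $B,C\subseteq\Omega$ with $|B|\le2$ and $|C|\le4$, some label satisfies $B\subseteq B_\lambda$ and $C\subseteq C_\lambda$;
\item each submatrix $B_\lambda\times C_\lambda$ of $H$ has at most two distinct rows.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\Omega=\{1,\dots,2^\ell\}^\ell$. Put $H(b,c)=1$ if $b_i\ne c_i$ for all $i$, and $H(b,c)=0$ otherwise. This is a Kronecker power of the nonsingular matrix $\1\1^T-I$ of order $2^\ell$, so it is nonsingular.

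We first cover $H$ by constant submatrices. The zeros are covered by the $\ell2^\ell$ submatrices $\{b:b_i=x\}\times\{c:c_i=x\}$. For the ones, take a uniformly random map $\chi:\{1,\dots,\ell\}\times\{1,\dots,2^\ell\}\to\{0,1\}$. The submatrix
\[
\{b:\chi(i,b_i)=1\text{ for all }i\}\times\{c:\chi(i,c_i)=0\text{ for all }i\}
\]
contains only ones, and it contains any given one with probability $4^{-\ell}$. After $2\ell^24^\ell$ independent draws, a given one is missed with probability at most $e^{-2\ell^2}<K^{-2}$. Hence $H$ is covered by constant submatrices $P_e\times Q_e$, where $e$ ranges over a set of size at most $\ell2^\ell+2\ell^24^\ell\le16^\ell$.

A label is a $2\times4$ array $\lambda=(e_{pj})$ of such indices, so there are at most $2^{32\ell}$ labels. Define
\[
B_\lambda=\bigcup_{p=1}^2\bigcap_{j=1}^4P_{e_{pj}},\qquad
C_\lambda=\bigcap_{p=1}^2\bigcup_{j=1}^4Q_{e_{pj}} .
\]
Given two rows and four columns, repetitions allowed, choose $e_{pj}$ to cover the entry in the $p$th row and the $j$th column. This proves (a). For (b), fix $p$ and $c\in C_\lambda$, and choose $j$ with $c\in Q_{e_{pj}}$. Then $H(b,c)$ is the same for all $b\in P_{e_{pj}}$. So for each of the two values of $p$, all rows in $\bigcap_jP_{e_{pj}}$ agree on $C_\lambda$.
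\end{proof}

For a target diameter $D\ge2$, we apply Proposition~\ref{prop:H} with $\ell=\lceil\sqrt{\log(8D)}\,\rceil+32$. Since $\ell(\ell-32)\ge\log(8D)$, we have
\begin{equation}\label{eq:param}
K\ge8D|\Lambda|,\qquad K\le D\,2^{O(\sqrt{\log D})},\qquad |\Lambda|\le2^{O(\sqrt{\log D})} .
\end{equation}

\subsection{Two families of graphs}

Both constructions start from a connected \emph{skeleton} $\Gamma$. It is a union of subgraphs, called \emph{blocks}, which share only designated nodes, called \emph{ports}. The nodes of a block are words of equal length whose letters are labels or an extra symbol $0$. Two of its words are adjacent when they differ in exactly one position. We write $\lambda^n$ for the letter $\lambda$ repeated $n$ times.

The graph $\G$ is obtained by replacing each edge of $\Gamma$ by a path of length $L$, whose nodes we assign to the block of that edge. Then $\G$ has at most $1+L|E(\Gamma)|$ nodes. Each of them is within $L/2$ of a skeleton node, so
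\begin{equation}\label{eq:diam}
D(\G)\le(D(\Gamma)+1)L .
\end{equation}
A walk in $\G$ that visits no port, except possibly at its first and last time, stays in one block. If it joins two words of that block which differ in $j$ positions, its length is at least $jL$.

In the next two statements, $C_0$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:32}
Let $n\ge2$ and $D\ge2n+1$ be integers. There is a graph $\G$ with diameter at most $D$ and at most $D^2\,2^{C_0n\sqrt{\log D}}$ nodes such that
\[
\kappa(\G)\ge3n\Big\lfloor\frac{D}{2n+1}\Big\rfloor .
\]
\end{thm}
\begin{proof}
Let $L=\lfloor D/(2n+1)\rfloor$. For each row $b\in\Omega$, take a block formed by all words of length $n$ over $\{0\}\cup\{\lambda:b\in B_\lambda\}$, and call its zero word $s_b$. For each column $c\in\Omega$, take a block formed by all words of length $n$ over $\{0\}\cup\{\lambda:c\in C_\lambda\}$, and call its zero word $u_c$. For each label $\lambda$, identify all copies of $\lambda^n$ into one port, also denoted by $\lambda$.

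Each block has diameter at most $n$, and any two blocks share a port by Proposition~\ref{prop:H}(a). Thus $D(\Gamma)\le2n$, and \eqref{eq:diam} gives $D(\G)\le D$. There are $2K$ blocks, each with at most $(|\Lambda|+1)^{2n}$ edges, so \eqref{eq:param} gives the bound on the number of nodes.

Suppose that \eqref{eq:prod} holds with $t<3nL$, and consider a walk of length $t$ from $s_b$ to $u_c$. It takes at least $nL$ steps to reach its first port, and at least $nL$ steps after its last visit to a port. Travelling between two distinct ports would take another $nL$ steps. The walk therefore visits exactly one port $\lambda$, possibly several times. This port lies in the blocks of both endpoints, so $b\in B_\lambda$ and $c\in C_\lambda$.

Group the walks by $\lambda$ and by the time $\tau\in\{1,\dots,t\}$ of their first visit to it. The parts before and after time $\tau$ can be chosen independently. Hence the total weight of a group is a function of $b$ times a function of $c$, and we have just seen that it vanishes outside $B_\lambda\times C_\lambda$. This writes the constant matrix with entries $1/N$ as a sum of $|\Lambda|t$ matrices of rank at most one. Propositions~\ref{prop:rank} and~\ref{prop:H}(b), with $W=H$, give $K\le2|\Lambda|t<4D|\Lambda|$. This contradicts \eqref{eq:param}.
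\end{proof}

In this graph the ports form a very small set within about $D/2$ of every node. Theorem~\ref{thm:protocol} will show that such a set always allows consensus in about $3D/2$ steps. To go further, we spread the ports over many sites and make it expensive to change label while travelling between sites.

\begin{thm}\label{thm:53}
Let $n\ge2$ be even and let $D\ge3n+1$ be an integer. There is a graph $\G$ with diameter at most $D$ and at most $D^3\,2^{C_0n\sqrt{\log D}}$ nodes such that
\[
\kappa(\G)\ge5n\Big\lfloor\frac{D}{3n+1}\Big\rfloor .
\]
\end{thm}
\begin{proof}
Let $L=\lfloor D/(3n+1)\rfloor$ and $h=n/2$. Take two disjoint copies $\Omega_1,\Omega_2$ of $\Omega$ and call their elements \emph{sites}. For a site $a$, the expressions $a\in C_\lambda$ and $H(b,a)$ refer to the underlying element of $\Omega$. The ports are the pairs $(a,\lambda)$ of a site and a label with $a\in C_\lambda$. There are two kinds of blocks.
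\begin{itemize}
\item For each site $a$ and each $b\in\Omega$, a \emph{terminal block} consists of all words of length $n$ over $\{0\}\cup\{\lambda:b\in B_\lambda,\ a\in C_\lambda\}$. Its word $\lambda^n$ is the port $(a,\lambda)$, and its zero word is called $s_{a,b}$.
\item For each unordered pair of distinct sites, written in some order as $a,c$, let $\Sigma=\{0\}\cup\{\lambda:a,c\in C_\lambda\}$. Their \emph{bridge} consists of the words $xyz$ with $x,y,z\in\Sigma^h$ such that $x=0^h$ or $z=0^h$. Its word $\lambda^h\lambda^h0^h$ is the port $(a,\lambda)$, and its word $0^h\lambda^h\lambda^h$ is the port $(c,\lambda)$.
\end{itemize}
There are at most $4K^2$ blocks, each with at most $(|\Lambda|+1)^{3n}$ edges. With \eqref{eq:param}, this gives the bound on the number of nodes.

\emph{The diameter.} In $\Gamma$, a node of a terminal block is within $n$ of all ports of that block. A node of the bridge of $a,c$ is within $n$ of all its ports at site $a$ if $z=0^h$, and of all its ports at site $c$ if $x=0^h$. Thus each skeleton node $v$ has a site $a(v)$ and sets $B(v),C(v)\subseteq\Omega$, with $|B(v)|\le1$, $|C(v)|\le2$ and $a(v)\in C(v)$, such that $v$ is within $n$ of $(a(v),\lambda)$ whenever $B(v)\subseteq B_\lambda$ and $C(v)\subseteq C_\lambda$.

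Given two nodes $v,v'$, Proposition~\ref{prop:H}(a) provides one label $\lambda$ that serves both. The ports $(a(v),\lambda)$ and $(a(v'),\lambda)$ are equal, or are joined in a bridge by a path of length $n$ through $0^h\lambda^h0^h$. Hence $D(\Gamma)\le3n$, and $D(\G)\le D$ by \eqref{eq:diam}.

\emph{Short walks.} Suppose that \eqref{eq:prod} holds with $t<5nL$. Consider a walk of length $t$ from $s_{a,b}$ to $s_{c,d}$, where $a\in\Omega_1$ and $c\in\Omega_2$. Its first port is some $(a,\lambda)$ with $b\in B_\lambda$, and its last port is some $(c,\mu)$ with $d\in B_\mu$. We claim that
\begin{equation}\label{eq:either}
c\in C_\lambda\qquad\text{or}\qquad a\in C_\mu .
\end{equation}
The initial and final parts of the walk take at least $nL$ steps each, which leaves fewer than $3nL$ steps between these ports. Call a passage between two consecutively visited, distinct ports a \emph{transition}. Each transition stays in one block and takes at least $nL$ steps. If it changes site, it uses the bridge of the two sites, so both sites belong to $C_\nu$ for the label $\nu$ at either end. If it changes both site and label, its end words differ in $3h$ positions, and it takes at least $3nL/2$ steps.

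Since $a\ne c$, there are one or two transitions. With one transition, both alternatives in \eqref{eq:either} hold. With two, let $(e,\nu)$ be the middle port. If $e=c$, the first transition gives $c\in C_\lambda$. If $e=a$, the second gives $a\in C_\mu$. Otherwise both transitions change site, so $a,c\in C_\nu$. There is no time for both to change label, so $\nu=\lambda$ or $\nu=\mu$. This proves \eqref{eq:either}.

\emph{The rank.} Consider matrices with rows $(a,b)\in\Omega_1\times\Omega$ and columns $(c,d)\in\Omega_2\times\Omega$, and set
\[
W\big((a,b),(c,d)\big)=H(b,c)\,H(d,a).
\]
Up to permutations of rows and columns, $W$ is $H\otimes H^T$, so it has rank $K^2$.

Group the walks with $c\in C_\lambda$ by their first port $(a,\lambda)$ and the time of their first visit to it. Cutting the walks at that time shows that the weights of each group form a matrix of rank at most one. On its support, $a$ is fixed, $b\in B_\lambda$ and $c\in C_\lambda$. By Proposition~\ref{prop:H}(b), $W$ has at most two distinct rows there.

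Group the remaining walks by their last port $(c,\mu)$ and the time $\tau$ of their last visit to it. As $c$ is now fixed, the condition $c\notin C_\lambda$ concerns only the part of the walk up to time $\tau$. So each group again gives a matrix of rank at most one. On its support, $c$ is fixed, $d\in B_\mu$, and $a\in C_\mu$ by \eqref{eq:either}. Hence $W$ has at most two distinct columns there.

There are at most $2K|\Lambda|t$ groups, and their matrices add up to the constant matrix with entries $1/N$. Proposition~\ref{prop:rank} gives $K^2\le4K|\Lambda|t<8DK|\Lambda|$, which contradicts \eqref{eq:param}.
\end{proof}

\begin{remark}
A little extra memory does not remove these obstructions. If each node stores and exchanges $w$ scalars, each group of walks splits into $w$ rank-one terms, according to the register occupied at the cutting time. It then suffices to replace $8D$ by $8Dw$ in the choice of $\ell$. For fixed $n$ and $w=D^{o(1)}$, the two graphs still have at most $D^{2+o(1)}$ and $D^{3+o(1)}$ nodes.
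\end{remark}

\section{Fast consensus on graphs with few nodes}\label{sec:upper}

In this section we replace the central node of the gather and distribute scheme by an arbitrary dominating set. We prove a general theorem first, and then apply it to two choices of that set.

\subsection{Solutions based on a dominating set}

\begin{thm}\label{thm:protocol}
If $\G$ has diameter $D$ and an $r$-dominating set of at most $k$ nodes, then
\[
\kappa(\G)\le D+r+8k+1 .
\]
\end{thm}

The protocol gathers $k$ partial sums and sends all of them to many receivers. With generic weights, it is enough to find a collision-free schedule for each receiver separately. Each receiver also needs an accumulator, which could block the traffic. We keep it moving between two adjacent nodes, and use it only after the long-distance travel is over.

\begin{proof}
We may assume $N\ge2$. Let $Y$ be a maximal set of nodes at pairwise distance at least $4$, so that $Y$ is $3$-dominating. Choose a neighbor $y'$ of each $y\in Y$, and let $Y'$ be the set of these neighbors. The pairs $\{y,y'\}$ are disjoint, and no edge joins two of them. Let $\G'$ be the graph obtained by contracting each pair to one node.

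Replace each node of the given set by a nearest node of $Y$. After decreasing $k$ if necessary, we obtain an $(r+3)$-dominating set of distinct nodes $v_1,\dots,v_k\in Y$. The protocol has four phases.

\emph{Phase 1 ($r+3$ steps).} At each step, every node other than the $v_i$ hands its whole state to a fixed neighbor closer to $\{v_1,\dots,v_k\}$. The $v_i$ retain their states, and all nodes add up what they receive. At the end, each $v_i$ holds a value $z_i$, the other nodes hold zero, and $\sum_iz_i$ is the sum of the initial states.

\emph{Phase 2 ($D+1$ steps).} All permitted weights are independent indeterminates, except that the last step sets the states of $Y'$ to zero.

\emph{Phase 3 ($8k-7$ steps).} There are rounds $\tau=0,\dots,2k-2$, each made of the four steps below. The last round stops after step (i).
\begin{enumerate}[(i)]
\item The nodes outside $Y'$ update among themselves, with new indeterminates for all permitted weights. Each $y'$ adds $\gamma_{y,\tau}$ times the state of $y$ to its own state.
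\item The two nodes of each pair exchange their states. The other nodes keep theirs.
\item The nodes outside $Y$ update among themselves, again with new indeterminates. The nodes of $Y$ keep their states.
\item Step (ii) is repeated.
\end{enumerate}
Each pair thus holds one accumulator, which never influences any other value. Apart from the accumulators, there is one \emph{working value} for each node of $\G'$.

\emph{Phase 4 ($4$ steps).} The nodes of $Y'$ keep their states, and at each step every other node copies a neighbor closer to $Y'$.

The total length is $D+r+8k+1$. Since $Y'$ is $4$-dominating, it remains to make every accumulator equal to $\frac1N\sum_iz_i$ at the end of Phase 3.

Let $w_y(\tau)$ be the state of $y$ at the start of round $\tau$. It is a linear form in $z_1,\dots,z_k$ whose coefficients are polynomials in the indeterminates and do not involve the $\gamma$'s. Let $\Delta_y$ be the determinant of the $k$ forms $w_y(0),w_y(2),\dots,w_y(2k-2)$. We will show that no $\Delta_y$ is the zero polynomial. There are then real values of the indeterminates at which $\prod_y\Delta_y\ne0$. At these values, $\frac1N\sum_iz_i$ is a linear combination of the $w_y(\tau)$ for every $y$, and we take its coefficients as the $\gamma_{y,\tau}$.

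Fix $y_0\in Y$. We regard the $z_i$ as tokens and give weights in $\{0,1\}$ that deliver them to $y_0$ at the start of rounds $0,2,\dots,2k-2$, in some order. For these weights $\Delta_{y_0}=\pm1$.

For Phase 2, take a shortest-path tree of $\G$ rooted at $y_0$. Number the tokens so that their initial depths satisfy $h_1\le\dots\le h_k\le D$. After $s$ steps, $0\le s\le D$, place token $i$ at the ancestor of $v_i$ of depth
\[
\min\{h_i,\;D-s+2(i-1)\}.
\]
At each step a token stays or moves to its parent. Moreover, two tokens $i<j$ are always at distance at least $2$. Indeed, if token $j$ has moved, its depth exceeds that of token $i$ by at least $2$. If it has not, and token $i$ has made $p$ moves, their distance is at least $p$ by comparing depths, and at least $4-p$ because $\delta(v_i,v_j)\ge4$. The schedule is therefore realized by letting each node that is to hold a token copy its previous holder. In step $D+1$, move any token on a node $y'$ to the adjacent node $y$, which is free. The tokens are now the working values of distinct nodes of $\G'$, and token $i$ is within $2(i-1)$ of $y_0$ in $\G'$.

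For Phase 3, take a shortest-path tree of $\G'$ rooted at the pair of $y_0$. Renumber the tokens so that their depths satisfy $h'_1\le\dots\le h'_k$. At least $i$ tokens have depth at most $2(i-1)$, so $h'_i\le2(i-1)$. At the start of round $\tau\le2(i-1)$, place token $i$ at its ancestor of depth
\[
\min\{h'_i,\;2(i-1)-\tau\}.
\]
It is at $y_0$ at the start of round $2(i-1)$, and may be overwritten from then on. Two tokens $i<j$ are never assigned the same node: either neither has moved, or token $j$ is strictly deeper. If token $i$ moves in round $\tau$, it goes from depth $2(i-1)-\tau$ to depth $2(i-1)-\tau-1$. So the edges used in one round share no endpoint with each other, nor with a stationary token that is still needed. Each of them comes from an edge of $\G$ that has at most one endpoint in $Y\cup Y'$. This edge avoids $Y'$ or avoids $Y$, and the move can be made in step (i) or in step (iii), respectively. Hence the schedule is realized, and $\Delta_{y_0}$ is not the zero polynomial.
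\end{proof}

\subsection{Small dominating sets}

Fix a root and an integer $q\ge1$, and classify the nodes by their distance to the root modulo $q$. The smallest of the $q$ classes, together with the root, is a
\begin{equation}\label{eq:net}
(q-1)\text{-dominating set of at most }1+N/q\text{ nodes},
\end{equation}
as one sees by following a shortest path towards the root.

\begin{cor}\label{cor:sqrt}
Every graph with $N$ nodes and diameter $D$ satisfies $\kappa(\G)\le D+6\sqrt N+9$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:protocol} and \eqref{eq:net} give $\kappa(\G)\le D+q+8N/q+8$. Take $q=\lceil\sqrt{8N}\rceil$.
\end{proof}

Much smaller sets exist when the radius is allowed to be a large fraction of the diameter. The next argument is that of \cite{CGR}, started from the set \eqref{eq:net} instead of the set of all nodes.

\begin{prop}\label{prop:dom}
Let $\G$ have $N\ge3$ nodes and diameter $D$. For an integer $m\ge1$, put $q=\lceil N^{1/(m+2)}\rceil$ and $\theta=\lfloor D/2^m\rfloor$. Then $\G$ has a $(D-\theta+2^mq)$-dominating set of at most $k=\lceil2q\ln N\rceil$ nodes.
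\end{prop}
\begin{proof}
Let $r_i=2^iq+(2^i-1)\theta$. Then $r_{i+1}=2r_i+\theta$, and $r_i\le D-\theta+2^mq$ for $i\le m$. We construct $r_i$-dominating sets $X_i$ with $|X_i|\le2q^{m+1-i}$, unless we find the required set on the way. If we reach $X_m$, it is the required set, since $2q\le k$. The set $X_0$ is given by \eqref{eq:net}.

Given $X_i$ with $i<m$, let $X_i(v)$ be the set of its nodes within $r_{i+1}$ of $v$. Suppose first that $|X_i(v)|\le k$ for some $v$. For any node $w$, let $p$ be the node at distance $\min\{\delta(v,w),r_i+\theta\}$ from $v$ on a shortest path from $v$ to $w$. Some $x\in X_i$ is within $r_i$ of $p$. Then $x\in X_i(v)$ and $\delta(x,w)\le\max\{r_i,D-\theta\}$. So $X_i(v)$ is the required set.

Otherwise $|X_i(v)|>k$ for all $v$. Draw $\lceil|X_i|\ln N/k\rceil$ independent uniform nodes from $X_i$. They miss a given $X_i(v)$ with probability less than $1/N$, so some outcome $X_{i+1}$ meets all these sets and is $r_{i+1}$-dominating. Since $|X_i|\ln N/k>1$, its size is at most $2|X_i|\ln N/k\le|X_i|/q$.
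\end{proof}

Inserting this set in Theorem~\ref{thm:protocol} gives the following bound.

\begin{cor}\label{cor:steps}
For every integer $m\ge1$, every graph with $N\ge3$ nodes and diameter $D$ satisfies
\[
\kappa(\G)\le(2-2^{-m})D+(2^m+16\ln N)\big\lceil N^{1/(m+2)}\big\rceil+10 .
\]
\end{cor}

\section{The worst-case consensus number}\label{sec:worst}

We now compare the bounds of the last two sections, beginning with the additive error of the definitive consensus conjecture.

\begin{thm}
For all sufficiently large $N$,
\[
\sqrt N\,2^{-O(\sqrt{\log N})}\;\le\;\max_{\G}\big(\kappa(\G)-D(\G)\big)\;\le\;6\sqrt N+9,
\]
where the maximum is over connected undirected graphs with at most $N$ nodes.
\end{thm}
\begin{proof}
The upper bound is Corollary~\ref{cor:sqrt}. For the lower bound, let $L=\lfloor\frac15\sqrt N\,2^{-C_0\sqrt{\log N}}\rfloor$ and apply Theorem~\ref{thm:32} with $n=2$ and $D=5L$. The resulting graph has at most $N$ nodes, diameter at most $5L$ and consensus number at least $6L$.
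\end{proof}

\begin{thm}\label{thm:ratio}
Fix $\beta\ge1$. Let $F_\beta(D)$ be the largest consensus number of a connected undirected graph with diameter at most $D$ and at most $D^\beta$ nodes. As $D\to\infty$,
\begin{enumerate}[(a)]
\item $F_\beta(D)/D\to1$ if $\beta<2$;
\item $F_\beta(D)/D\to3/2$ if $2<\beta<3$;
\item $\liminf F_\beta(D)/D\ge5/3$ if $\beta>3$;
\item $\limsup F_\beta(D)/D\le2-2^{1-\lfloor\beta\rfloor}$ for every $\beta$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\beta<2$, statement (d) follows from Corollary~\ref{cor:sqrt}. For $\beta\ge2$, apply Corollary~\ref{cor:steps} with $m=\lfloor\beta\rfloor-1$. The additive terms are $o(D)$ because $\beta<m+2$. This proves (d), and with it the upper bounds in (a) and (b).

The path on $D$ nodes gives the lower bound in (a). If $\beta>2$ and $n$ is fixed, the graph of Theorem~\ref{thm:32} has at most $D^\beta$ nodes for all large $D$. Hence $\liminf F_\beta(D)/D\ge3n/(2n+1)$ for every $n\ge2$, which completes (b). If $\beta>3$, Theorem~\ref{thm:53} gives in the same way $\liminf F_\beta(D)/D\ge5n/(3n+1)$ for every even $n\ge2$, which proves (c).
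\end{proof}

Both constructions of Section~\ref{sec:lower} thus have the smallest possible size exponent. As $D\to\infty$, any fixed ratio $\kappa/D$ above $1$ requires $\Omega(D^2)$ nodes, and any fixed ratio above $3/2$ requires $D^{3-o(1)}$ nodes. By (d), the ratio cannot tend to $2$ along a family whose diameter grows and whose size is polynomial in its diameter.

\section{Conclusion}

The definitive consensus conjecture holds on every connected undirected graph up to an additive $O(\sqrt N)$, and the exponent $1/2$ cannot be lowered. For graphs with at most $D^\beta$ nodes, the asymptotic worst-case ratio to the diameter is $1$ when $1\le\beta<2$, exactly $3/2$ when $2<\beta<3$, and at least $5/3$ when $\beta>3$.

We have not determined the ratio at $\beta=2$ or for $\beta\ge3$. For $3<\beta<4$ our bounds are $5/3$ and $7/4$, the same two constants that appear in the hardness results and the algorithms for approximating the diameter \cite{Li,CGR}. Our protocol is also designed centrally, and its proof gives no control on the magnitude of the weights. It would be useful to know whether $D+O(\sqrt N)$ steps suffice with stochastic matrices.

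\begin{thebibliography}{99}

\bibitem{BRSVW} A. Backurs, L. Roditty, G. Segal, V. Vassilevska Williams and N. Wein. Towards tight approximation bounds for graph diameter and eccentricities. In \emph{Proc. STOC}, 2018.

\bibitem{CGR} M. Cairo, R. Grossi and R. Rizzi. New bounds for approximating extremal distances in undirected graphs. In \emph{Proc. SODA}, 2016.

\bibitem{Gal} A. G\'al. A characterization of span program size and improved lower bounds for monotone span programs. \emph{Computational Complexity}, 10:277--296, 2001.

\bibitem{Geo} L. Georgopoulos. \emph{Definitive Consensus for Distributed Data Inference}. PhD thesis, EPFL, 2011.

\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. \emph{Automatica}, 50(2):635--640, 2014. arXiv:1211.6324.

\bibitem{HSJ} J. M. Hendrickx, G. Shi and K. H. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. \emph{IEEE Transactions on Automatic Control}, 60(4), 2015. arXiv:1302.6668.

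\bibitem{Kib} A. Y. Kibangou. Graph Laplacian based matrix design for finite-time distributed average consensus. In \emph{Proc. American Control Conference}, 2012.

\bibitem{Ko} C.-K. Ko. \emph{On Matrix Factorization and Scheduling for Finite-Time Average-Consensus}. PhD thesis, California Institute of Technology, 2010.

\bibitem{KM} R. Koetter and M. M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Transactions on Networking}, 11(5):782--795, 2003.

\bibitem{KP} S. Kutten and D. Peleg. Fast distributed construction of small $k$-dominating sets and applications. \emph{Journal of Algorithms}, 28(1):40--66, 1998.

\bibitem{Li} R. Li. Settling SETH vs.\ approximate sparse directed unweighted diameter (up to (NU)NSETH). In \emph{Proc. STOC}, 2021. arXiv:2008.05106.

\bibitem{Raz} A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. \emph{Combinatorica}, 10(1):81--93, 1990.

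\bibitem{RV} L. Roditty and V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In \emph{Proc. STOC}, 2013.

\bibitem{SH} S. Sundaram and C. N. Hadjicostis. Distributed function calculation and consensus using linear iterative strategies. \emph{IEEE Journal on Selected Areas in Communications}, 26(4):650--660, 2008.

\end{thebibliography}

\end{document}
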